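# Optimal Dropping in a Single Queue with Retransmissions: Exact Thresholds and Guarantees for Simple Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A slotted queue with Bernoulli arrivals and fixed per-attempt success probabilities is considered. A controller may drop an erroneous packet at a penalty, and minimizes the long-run average of queue length plus penalties. Giovanidis, Wunder and Bühler bounded the queue length beyond which dropping is always optimal, and left open whether the optimal policy is monotone in the queue length. We prove this monotonicity without any ordering assumption on the success probabilities. We replace their bound by an exact formula in terms of the optimal cost, which gives a sharp explicit bound and the growth rate of the threshold for large penalties. We then quantify the loss of their two-parameter $\langle L,K\rangle$-policies. For non-decreasing success probabilities the best such policy costs at most twice the optimum, and the factor 2 cannot be improved. For non-increasing probabilities the factor is at most $7/3$. Without monotonicity no constant factor holds.

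## I. Introduction

An Automatic Retransmission reQuest (ARQ) protocol buys reliability with time. Each repetition of an erroneous packet delays all packets behind it, so a congested transmitter may do better to abandon the packet. The right moment to do so depends on the backlog and on the prospects of further attempts.

Giovanidis, Wunder and Bühler [1] formulated this choice as an average cost Markov decision problem, with arrival rate $\lambda$, dropping penalty $\delta$, and success probability $q_k$ at the $k$-th attempt. Their main structural result [1, Th. 2] says that dropping is optimal, whatever the attempt number, once the queue length reaches a threshold

$$l^{th}\le \delta\bar q+1-\lambda,\qquad \bar q:=\sup_{k\ge2}q_k. \tag{1}$$

For monotone $\{q_k\}$ they also obtained a threshold structure in the attempt number. They observed monotonicity in the queue length numerically but could not prove it. Finally, they proposed the $\langle L,K\rangle$-policies, which limit the queue length to $L$ and the attempts to $K$, and supported them by numerical examples.

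Related control problems appear in operations research. Stidham and Weber [2] obtain monotone policies for left-skip-free queues by working with first-passage costs between adjacent levels, an idea we borrow. Threshold rules for ending a service early were derived by Brouns and van der Wal [3] for jobs made of service phases, by Hopp, Iravani and Yuen [4] for discretionary tasks, and by Alizamir, de Véricourt and Sun [5] for sequential testing. Each of these works imposes its own structure on the value of further service. The closest approximation results known to us are those of Bergquist and Elmachtoub [6] on static pricing with exponential service. As in [6] and [7], we build a simple policy from long-run averages of the optimal one and compare two criteria separately. Here the service law is general, and a drop wastes the attempts already made.

In this work we determine the optimal policy for arbitrary $\{q_k\}$ and show that it is monotone in the queue length. With $J^*$ the optimal cost, (1) is replaced by the identity

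$$l^{th}=\max\Big\{1,\ \big\lceil \delta\big((1-\lambda)\bar q-\lambda(1-q_1)\big)+J^*-\lambda\big\rceil\Big\}. \tag{2}$$

For monotone $\{q_k\}$ we also prove guarantees for the $\langle L,K\rangle$-policies that hold at every load and penalty.

Sections II and III give the model and a recursion that solves it. Section IV states the structural results, and Section V discusses their use in design. Section VI compares optimal and $\langle L,K\rangle$-policies, and Section VII concludes. The proofs are in the Appendix.

## II. The Queue and Its Retransmission Protocol

We use the model of [1]. At the start of a slot the queue holds $U$ packets. If $U\ge1$, the head packet makes its $Z$-th attempt during the slot. Attempt $k$ succeeds with probability $q_k$ and fails with probability $p_k=1-q_k$.

A successful packet leaves. After a failure the packet stays if the action *continue* was chosen for the slot, and is discarded if *drop* was chosen. Independently, $\alpha\sim\text{Bernoulli}(\lambda)$ packets arrive and are counted from the next slot on.

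Throughout, $0<\lambda<1$, and we exclude two trivial cases by assuming that $q_1<1$ and that some $q_k$ is positive. If $q_k=1$, later attempts never occur and we set $q_j=1$ for $j>k$. No ordering of the $q_k$ is assumed unless stated.

Let $T\le\infty$ be the number of attempts a packet needs, so that $\Pr(T>k)=p_1\cdots p_k$. We write

$$f_k=\lambda\Pr(T\ge k),\qquad \rho=\lambda\,\mathbf E T=\sum_k f_k,$$

and denote by $B_j$ a Binomial$(j,\lambda)$ variable independent of everything else.

## III. The Average Cost Decision Problem

A slot in state $(U,Z)=(l,k)$ costs $l$, plus $\delta p_k$ if drop is chosen, where $\delta>0$. The empty state, written $(0,1)$, costs nothing. Let $J^*$ be the infimum of the limsup expected average cost over all history-dependent randomized policies.

A stationary, possibly randomized, policy is *stable* if its mean return time to the empty state is finite. Its cost is then $\bar U+\delta\bar\Delta$, where $\bar U$ is the mean queue length and $\bar\Delta$ is the number of discarded packets per slot.

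### *A. The Optimality Equation*

Let $h(l,k)$ be the least expected cost, in excess of $J^*$ per slot, accumulated until the queue empties. The infimum is taken over policies that empty it in finite mean time. We shall verify that $h(0,1)=0$, $J^*=\lambda h(1,1)$, and for $l\ge1$

$$J^*+h(l,k)=l+\min\Big\{q_k\mathbf Eh(l-1+\alpha,1)+p_k\mathbf Eh(l+\alpha,k+1),\ \ \delta p_k+\mathbf Eh(l-1+\alpha,1)\Big\}. \tag{3}$$

An action is *optimal at a state* if it attains this minimum. When $p_k=0$ the two actions coincide. The threshold $l^{th}$ is the least $l\ge1$ such that drop is optimal at every state with at least $l$ packets.

### *B. Solution by a Contracting Recursion*

Put $D=(1-\lambda)\delta$ and $\eta=\lambda p_1/(1-\lambda)$. For $k\ge1$ and real $x\ge0$ consider

$$H_k(x)=[F_k(x)]^+,\qquad F_k(x)=Dq_{k+1}-x+\mathbf E\big[p_{k+1}H_{k+1}(x+\alpha)+\eta H_1(x+\alpha)\big]. \tag{4}$$

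The unknown cost $J^*$ does not appear in this system.

**Lemma 1** *Among uniformly bounded families of non-negative, continuous, non-increasing functions that vanish on $[D\bar q,\infty)$, system (4) has exactly one solution. Iteration from zero converges to it uniformly at a geometric rate. Each $F_k$ is strictly decreasing, and its zero $x_k$ satisfies*

$$Dq_{k+1}\le x_k\le D\bar q. \tag{5}$$

*There is exactly one $\Gamma\ge0$ with*

$$\Gamma=\eta H_1(1+\Gamma). \tag{6}$$

## IV. Structure of the Optimal Policy

The policy that always drops costs $\lambda+\lambda p_1\delta$. The first theorem identifies $\Gamma$ as the largest possible saving over that policy, and settles the monotonicity question of [1].

**Theorem 1** *Let $L_k=\max\{1,\lceil x_k-\Gamma\rceil\}$. At a state $(l,k)$ with $l\ge1$ and $p_k>0$, drop is optimal if and only if $l\ge L_k$. The policy $\pi^*$ that drops exactly when $l\ge L_k$ is average cost optimal from every initial state, and*

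$$J^*=\lambda+\lambda p_1\delta-\Gamma. \tag{7}$$

*If $q_2,q_3,\dots$ is non-decreasing (non-increasing), then so is $L_1,L_2,\dots$*

The last assertion recovers the threshold structure of [1, Ths. 1 and 4]. It needs no ordering condition on $q_1$ and does not require $q_k\to1$.

**Theorem 2** *The threshold $l^{th}$ is given by (2). In particular,*

$$l^{th}\le\max\{1,\lceil(1-\lambda)\delta\bar q\rceil\}. \tag{8}$$

*For fixed $\lambda,\delta,q_2,q_3,\dots$, equality holds in (8) whenever $q_1$ is close enough to $1$. Moreover, drop is optimal at every state if and only if $(1-\lambda)\delta\bar q\le1$.*

For large penalties the threshold is governed by the least sustainable dropping rate,

$$\Delta_{\min}=\inf\Big\{\lambda-\sum_kq_kf_k\theta_k\ :\ 1=\theta_1\ge\theta_2\ge\dots\ge0,\ \ \sum_kf_k\theta_k\le1\Big\}. \tag{9}$$

This rate is zero when $\rho\le1$.

**Theorem 3** *As $\delta\to\infty$ with the other parameters fixed, $J^*/\delta\to\Delta_{\min}$ and*

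$$l^{th}/\delta\ \to\ (1-\lambda)\bar q-\lambda p_1+\Delta_{\min}.$$

*If $\rho<1$ and $\mathbf ET^2<\infty$, then $l^{th}=\delta\big((1-\lambda)\bar q-\lambda p_1\big)+O(1)$.*

## V. Consequences for Design

The optimal controller stores one integer per attempt number. These integers are found by iterating (4) and solving the scalar equation (6). Started empty, the queue never exceeds $l^{th}$, so (8) gives a sufficient buffer size without any computation.

The gain over (1) can be large. One numerical scenario of [1] has $\lambda=0.6$ and $q_k=1-e^{-k/2}$. There (1) gives $\delta+0.4$, whereas (8) gives $\lceil0.4\,\delta\rceil$. For a constant success probability $q>\lambda$, Theorem 3 gives $l^{th}=(q-\lambda)\delta+O(1)$, against the slope $q$ in (1).

Theorem 2 also corrects the sufficient condition for always dropping in [1, Th. 3]. For $\lambda=1/2$ and $q_k\equiv0.9$ that condition reads $\delta\le50/19$, while the exact one is $\delta\le20/9$. The value $\delta=2.5$ lies between the two, and there always dropping costs $0.625$. Dropping only when $l\ge2$ gives $\bar U=0.6$ and $\bar\Delta=0.005$, hence the lower cost $0.6125$.

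## VI. Optimal and $\langle L,K\rangle$ Delay–Dropping Tradeoffs

For $L,K\in\{1,2,\dots,\infty\}$, the $\langle L,K\rangle$-policy drops exactly when $l\ge L$ or $k\ge K$. The value $\infty$ switches the corresponding limit off. Let $J_{LK}$ be the infimum of the cost over this class, and let $(\bar U^*,\bar\Delta^*)$ be the performance of $\pi^*$.

**Theorem 4** *For every $0<\lambda<1$ and $\delta>0$:*

*(a) If $q_2\le q_3\le\cdots$, then $J_{LK}\le2J^*$.*

*(b) If $q_2\ge q_3\ge\cdots$, then $J_{LK}\le\frac73J^*$.*

*In each case, some convex combination of the pairs $(\bar U,\bar\Delta)$ of $\langle L,K\rangle$-policies is, in both coordinates, at most the stated factor times $(\bar U^*,\bar\Delta^*)$.*

**Theorem 5** *The supremum of $J_{LK}/J^*$ over all $\lambda$, $\delta$ and non-decreasing sequences $\{q_k\}$ equals $2$. Over all $\lambda$, $\delta$ and all sequences it is infinite.*

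The factor 2 has a simple cause. With improving success probabilities, a drop saves the most future work when it is made right after the first failure. A queue length limit interrupts packets partway through their service, and then saves as little as half of that work.

## VII. Conclusions

For Bernoulli arrivals and the average cost criterion, the optimal dropping policy is monotone in the queue length whatever the success probabilities. Its thresholds and cost follow from one contracting recursion and one scalar equation. The $\langle L,K\rangle$-policies are within a constant factor of optimal in both monotone regimes of [1], but not in general. The constant 2 for non-decreasing probabilities is exact. We do not know the best constant for non-increasing probabilities.

## APPENDIX

### A. Stability and Flow Relations

A stationary policy that drops whenever $l\ge L$, with $L$ finite, empties the queue in finite mean time from every state. Above $L$ the queue cannot grow, and it falls with probability $1-\lambda$ per slot. At or below $L$, a run of $L$ arrivals forces the head packet out. After that, a bounded run without arrivals and with early enough successes empties the queue. These events have probability bounded below uniformly in the state.

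A *static* policy permits attempt $k$, if needed, with probability $\theta_k$ regardless of the queue, where $1=\theta_1\ge\theta_2\ge\cdots$. It produces a Geo/G/1 queue with attempt rates $r_k=\theta_kf_k$. If $\sum_k r_k<1$ and $\sum_k kr_k<\infty$, it is stable, and the Pollaczek–Khinchine formula [8] gives

$$\bar U=\sum_kr_k+\frac{\lambda\sum_k(k-1)r_k}{1-\sum_kr_k}. \tag{10}$$

Now consider any stable policy in steady state. Let $Y$ be the queue length after a slot's departure and before its arrival. Define

$$s=\Pr(U=0),\quad P_j=\Pr(Y=j),\quad V=\max\{U,1\},$$

$$r_k(u)=\Pr(U=u,Z=k)\ \ (u\ge1),\qquad r_k=\sum_ur_k(u).$$

Directly from the definitions,

$$\bar U=\lambda+\mathbf EY,\qquad s=(1-\lambda)P_0,\qquad \sum_kr_k=1-s,\qquad \bar\Delta=\lambda-\sum_kq_kr_k. \tag{11}$$

Part (iii) of the next lemma is a form of the classical proportionality between the stationary laws of queues with different buffer sizes [8].

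**Lemma 2** *There are positive numbers $v(u)$, $u\ge1$, and $w_j$, $j\ge0$, depending only on $\lambda$ and $\{q_k\}$, such that for every stable policy:*

*(i) $r_k(u)\le f_k\Pr(V+B_{k-1}=u)$, with equality for $k=1$.*

*(ii) $P_j\le sw_j$, with equality for $j=0$. Equality holds for all $j$ if and only if $\bar\Delta=0$.*

*(iii) Under $\langle L,\infty\rangle$ with $L$ finite, $P_j=sw_j\mathbf 1\{j<L\}$, and for $u<L$*

$$r_k(u)=sf_k\sum_iv(i)\Pr(B_{k-1}=u-i).$$

*Proof:* Let $o(u)$ be the probability that $U=u$ and a packet leaves. Balancing the crossings between $u-1$ and $u$ gives $o(u)=\lambda P_{u-1}$. Hence

$$r_1(u)=(1-\lambda)o(u+1)+\lambda o(u)+\lambda s\mathbf 1\{u=1\}=\lambda\Pr(V=u).$$

Let $n_k(u)$ be the probability that the state is $(u,k)$ and the packet stays, with $n_k(0)=0$. Then

$$n_k(u)\le p_kr_k(u),\qquad r_{k+1}(u)=(1-\lambda)n_k(u)+\lambda n_k(u-1), \tag{12}$$

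and (i) follows by induction on $k$.

Put $b_j=\sum_kf_k\Pr(B_{k-1}=j)\le1$. Our standing assumptions give $b_0<1$ and $b_1>0$. The equations

$$v(u)=\mathbf 1\{u=1\}+\sum_{i\le u}b_{u-i}v(i)$$

therefore define positive numbers recursively. Summing (i) over $k$ gives

$$\Pr(V=u)\le s\mathbf 1\{u=1\}+\sum_{i\le u}b_{u-i}\Pr(V=i),$$

so $\Pr(V=u)\le sv(u)$ by induction on $u$.

For $j\ge1$ we have $P_j=\sum_kn_k(j)+o(j+1)$, that is, $(1-\lambda)P_j=\sum_kn_k(j)$. The bound in (ii) thus holds with

$$w_0=\frac1{1-\lambda},\qquad w_j=\frac1{1-\lambda}\sum_kp_kf_k\sum_iv(i)\Pr(B_{k-1}=j-i).$$

The only inequality used was the one in (12), which is strict exactly at the states where packets are discarded at a positive rate. This proves the rest of (ii). Under $\langle L,\infty\rangle$ it is an equality for $u<L$, while $n_k(u)=0$ for $u\ge L$. This gives (iii). ∎

We shall use *mixtures* of the policies $\langle L,\infty\rangle$. Let $\mu_L$ be the steady-state law of a slot under $\langle L,\infty\rangle$, and let $s_L$ be its idle probability. Take $s>0$ and finitely many weights $\omega_L\ge0$ with sum one. By Lemma 2(iii), the measure $\sum_L\omega_L(s/s_L)\mu_L$ gives the event $\{Y=j\}$ the mass

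$$Q_j=sw_j\sum_{L>j}\omega_L. \tag{13}$$

If $\sum_jQ_j=1$, this measure is a convex combination of the $\mu_L$, and its idle probability is $s$. Cost is linear in the law, so some component costs no more than the mixture.

### B. Proof of Lemma 1

*Proof:* The map $H\mapsto F^+$ preserves the stated class of families. If $\bar q=0$, the class contains only the zero family. Otherwise, for $0<b<1$ put

$$\nu_k=\sum_{j\ge0}b^jp_{k+1}\cdots p_{k+j}=1+bp_{k+1}\nu_{k+1}\in\Big[1,\frac1{1-b}\Big].$$

At $b=1-\lambda$ we have $\nu_1<1/\lambda$, so $b\eta\nu_1<1$. By continuity we can fix $b\in(1-\lambda,1)$ with $b\eta\nu_1\le1$. Then fix $z\in(0,1)$ with $a:=1-\lambda+\lambda z<b$.

On our class, the norm $\|H\|=\sup_{k,x}|H_k(x)|/(\nu_kz^x)$ is equivalent to the supremum norm, and the class is complete. For two families $H,H'$,

$$|F_k(x)-F'_k(x)|\le\|H-H'\|\,z^xa\,(p_{k+1}\nu_{k+1}+\eta\nu_1)\le\frac ab\,\|H-H'\|\,\nu_kz^x.$$

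The contraction principle gives existence, uniqueness and geometric convergence.

Each $F_k$ is continuous and strictly decreasing, with $F_k(Dq_{k+1})\ge0\ge F_k(D\bar q)$. This proves (5). Finally, $\Gamma-\eta H_1(1+\Gamma)$ is continuous and strictly increasing in $\Gamma$, non-positive at zero, and unbounded. So (6) has exactly one solution. ∎

### C. Proof of Theorem 1

*Proof:* In terms of the increments $W(l,k)=h(l,k)-h(l-1,1)$, the optimality equations with average cost $J$ read $J=\lambda W(1,1)$ and

$$J+W(l,k)=l+\lambda W(l,1)+p_k\min\{\mathbf EW(l+\alpha,k+1),\ \delta\}. \tag{14}$$

The second entry of the minimum corresponds to drop. We construct a solution and then identify it with $(J^*,h)$.

Set $J=\lambda+\lambda p_1\delta-\Gamma$ and

$$c_l=\frac{l+\Gamma-\lambda-\eta H_1(l+\Gamma)}{1-\lambda},\qquad W(l,k)=c_l+p_k\Big(\delta-\frac{H_k(l+\Gamma)}{1-\lambda}\Big).$$

Substitution gives

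$$l+\lambda W(l,1)=J+c_l,\qquad \delta-\mathbf EW(l+\alpha,k+1)=\frac{F_k(l+\Gamma)}{1-\lambda}. \tag{15}$$

Together with $H_k=F_k^+$, these identities yield (14). By (6), $c_1=1$, so $J=\lambda W(1,1)$ as well. When $p_k>0$, drop attains the minimum exactly when $F_k(l+\Gamma)\le0$, that is, when $l\ge L_k$.

*Attainment.* Define $\hat h(0,1)=0$ and $\hat h(l,k)=W(l,k)+\sum_{i=1}^{l-1}W(i,1)$. The $L_k$ are bounded by (5). Under $\pi^*$ the queue is therefore bounded and empties in finite mean time. Summing the optimality equation along trajectories shows that $\pi^*$ has average cost $J$, and that its expected excess cost until emptying is $\hat h$.

*Lower bound.* Take $M$ so large that $M\ge D\bar q$ and $c_M\ge\delta$. Build $h_M$ in the same way as $\hat h$, from the increments $W(\min\{l,M\},k)$. For $l<M$, equation (14) is unchanged. For $l\ge M$ we have $W(M,k+1)\ge\delta$, so the right side of (14) becomes $l-M+J+W(M,k)$. Hence, at every state $S$ and for either action,

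$$J+h_M(S)\le\text{cost of the slot}+\mathbf Eh_M(\text{next state}). \tag{16}$$

The function $h_M$ has bounded one-step changes and grows at most linearly in $l$. A policy of finite average cost has $\liminf_N\mathbf EU_N<\infty$, where $U_N$ is the queue length in slot $N$. Summing (16) and dividing by $N$ along a suitable subsequence shows that its cost is at least $J$. Thus $J=J^*$.

Next stop the sum of (16) at the emptying time. This is legitimate when that time has finite mean, since the one-step changes of $h_M$ are bounded. We get $h\ge h_M$. Taking $M\ge l$ gives $h(l,k)\ge\hat h(l,k)$, so $h=\hat h$.

*Monotonicity in $k$.* For $x\ge1+\Gamma$, equation (6) gives $\beta(x):=x-\eta\mathbf EH_1(x+\alpha)\ge1$. Hold $\beta$ fixed and iterate, on this range and starting from zero,

$$H^{n+1}_k(x)=\big[Dq_{k+1}+p_{k+1}\mathbf EH^n_{k+1}(x+\alpha)-\beta(x)\big]^+.$$

The iterates lie in $[0,D]$, and they converge to $H$ by the estimate of Appendix B. The expression $Dq+(1-q)y$ is non-decreasing in $q\in[0,1]$ and in $y\in[0,D]$. So the iterates inherit the monotonicity of $q_2,q_3,\dots$, and then so does $F_k(x)$. Since $L_k=\min\{l\ge1:F_k(l+\Gamma)\le0\}$, the claim follows. ∎

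### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2:* If $\kappa$ is the first index with $q_\kappa=1$, then $F_k=F_{\kappa-1}$ for all $k\ge\kappa$. Indices with $p_k=0$ therefore do not affect $\sup_kL_k$, and Theorem 1 gives $l^{th}=\sup_kL_k$. By (5), $\sup_kx_k=D\bar q$. Since the ceiling function is left-continuous,

$$l^{th}=\max\{1,\lceil D\bar q-\Gamma\rceil\}. \tag{17}$$

Inserting (7) gives (2), and $\Gamma\ge0$ gives (8).

By (11), $J^*\ge\lambda$, so $\Gamma\le\lambda p_1\delta$. Thus $\Gamma\to0$ as $q_1\to1$, and (8) is eventually an equality.

If $D\bar q\le1$, then $l^{th}=1$ by (8). Conversely, $l^{th}=1$ implies $1+\Gamma\ge D\bar q$. Then $H_1(1+\Gamma)=0$, so $\Gamma=0$ by (6), and $D\bar q\le1$. ∎

*Proof of Theorem 3:* Under $\pi^*$ put $\theta_k=r_k/f_k$, or $0$ if $f_k=0$. By (11) and (12) this sequence is feasible in (9), so $J^*\ge\delta\Delta_{\min}$.

Conversely, take a feasible sequence. Multiply $\theta_k$ by $1-\varepsilon$ for $2\le k\le1/\varepsilon$, and set all later terms to zero. The resulting static policy has load below one, and by (10) a finite mean queue length that does not depend on $\delta$. Letting $\delta\to\infty$ and then $\varepsilon\to0$ gives $\limsup J^*/\delta\le\Delta_{\min}$.

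By (6), either $\Gamma=0$ or $1+\Gamma<D\bar q$. So $D\bar q-\Gamma\ge0$, and by (17) this number differs from $l^{th}$ by at most one. The limit of $l^{th}/\delta$ now follows from (7). If $\rho<1$ and $\mathbf ET^2<\infty$, applying (10) to the policy that never drops bounds $J^*$ independently of $\delta$. ∎

### E. Proof of Theorem 4(a)

In this subsection and the next, $s,P_j,r_k,\bar U,\bar\Delta$ refer to $\pi^*$. Its queue is bounded and all $w_j$ are positive, so Lemma 2(ii) gives

$$\bar\Delta>0,\qquad sw_0\le1<s\sum_jw_j. \tag{18}$$

*Proof:* If $\bar q=0$, then $\pi^*$ is $\langle1,\infty\rangle$ and there is nothing to prove. Otherwise let

$$m_k=\sum_{j\ge0}p_{k+1}\cdots p_{k+j}$$

be the mean number of attempts still needed after $k$ failures. These numbers are finite, $m_0=\mathbf ET$, and by hypothesis $m_k\le m:=m_1$ for $k\ge1$.

Under any stable policy, packets are discarded after attempt $k$ at rate $\Delta_k=p_kr_k-r_{k+1}$. Since $m_{k-1}=1+p_km_k$, telescoping gives

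$$\sum_k\Delta_km_k=r_1m_0-\sum_kr_k=\rho-1+s. \tag{19}$$

By linearity, (19) also holds for mixtures.

*The mixture.* By (18) and continuity, there is a real $n\ge1$ with $\sum_jsw_j(1-j/n)^+=1$. Take

$$\omega_L=\Big(1-\frac{L-1}n\Big)^+-\Big(1-\frac Ln\Big)^+,\qquad L\ge1.$$

These weights are non-increasing and sum to one. By (13) they define a mixture with idle probability $s$ and $Q_j=sw_j(1-j/n)^+$. Primes will denote its quantities.

*Queue length.* Lemma 2(ii) gives $P_j-Q_j\le jP_j/n$. Both laws have mass one, and $Q_j=0$ for $j\ge n$. Therefore

$$\sum_jj(Q_j-P_j)\le n\sum_j(Q_j-P_j)^+=n\sum_j(P_j-Q_j)^+\le\sum_jjP_j.$$

By (11), $\bar U'\le2\bar U-\lambda$.

*Dropping rate.* Under $\langle L,\infty\rangle$ packets are discarded only at queue length $L$. For $k\ge2$, (12) gives $\Delta_k=\lambda p_kp_{k-1}r_{k-1}(L-1)$, read as zero if $L=1$. By Lemma 2(iii), the mixture thus has

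$$\Delta'_k=\lambda sf_{k+1}\psi_k,\qquad \psi_k=\sum_iv(i)\,\mathbf E\,\omega_{i+1+B_{k-2}}\qquad(k\ge2).$$

The weights are non-increasing and finitely supported, so $\psi_k$ decreases to zero.

We claim that for every $K\ge2$

$$\sum_{k=2}^Kf_{k+1}\Big(m_k-\frac m2\Big)\ge0. \tag{20}$$

Put $G_i=p_2\cdots p_{i+1}\le1$, $g=\sum_{i=1}^{K-1}G_i$ and $g'=\sum_{i\ge K}G_i$. Then $f_{k+1}=f_2G_{k-1}$ and $m=1+g+g'$. Also

$$\frac{g(g+1)}2=\sum_{1\le i<j<K}G_iG_j+\sum_{1\le j<K}\frac{G_j^2+G_j}2\le\sum_{1\le j<K}jG_j.$$

Using $g\le K-1$, we obtain

$$\sum_{k=2}^KG_{k-1}m_k=\sum_{i\ge1}\min\{i,K-1\}\,G_i\ge\frac{g(g+1)}2+gg'\ge\frac{gm}2,$$

which is (20).

Multiply (20) by $\psi_K-\psi_{K+1}\ge0$ and sum over $K$. This gives $\sum_{k\ge2}\Delta'_k(m_k-m/2)\ge0$. The term $k=1$ is also non-negative, because $m_1=m$. Applying (19) to the mixture and then to $\pi^*$,

$$\frac m2\,\bar\Delta'\le\sum_k\Delta'_km_k=\rho-1+s\le m\bar\Delta.$$

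Hence $\bar\Delta'\le2\bar\Delta$. ∎

### F. Proof of Theorem 4(b)

*Proof:* Put $\Delta^0=\frac74\bar\Delta$. If $\Delta^0\ge f_2=\lambda p_1$, the always-drop policy, whose pair is $(\lambda,\lambda p_1)$, proves the claim. Assume $\Delta^0<f_2$.

Let $f_\infty=\lim_kf_k$. By (11),

$$\bar\Delta=f_\infty+\sum_kq_k(f_k-r_k). \tag{21}$$

So $\Delta^0>\bar\Delta\ge f_\infty$, and there is $K\ge2$ with $f_{K+1}\le\Delta^0<f_K$. Then $\gamma:=q_K>0$, and $\Delta^0=f_K(1-\theta\gamma)$ for some $\theta\in(0,1]$.

Consider the static policy with $r^0_k=f_k$ for $k<K$, $r^0_K=\theta f_K$, and $r^0_k=0$ for $k>K$. Put $s_0=1-\sum_kr^0_k$. We show that this policy is stable with a short queue, and then replace it by $\langle L,K\rangle$-policies.

*Step 1: A comparison inequality.* Let $\varphi:\{1,2,\dots\}\to[0,1]$ be non-decreasing. The numbers $\varphi_k=\mathbf E\varphi(V+B_{k-1})$ are non-decreasing in $k$. Lemma 2(i) gives

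$$f_k-r_k\ge f_k\varphi_k-\sum_ur_k(u)\varphi(u)\ge0,$$

with equalities for $k=1$.

Let $\gamma_k=\gamma$ for $k\le K$ and $\gamma_k=q_k$ for $k>K$. By hypothesis, $\gamma_k\le q_k$ for $k\ge2$ and $\gamma_k\le\gamma$ for all $k$. So (21) yields

$$\bar\Delta\ge f_\infty+\sum_k\gamma_kf_k\varphi_k-\gamma\,\mathbf E[\varphi(U);U\ge1].$$

Now $\gamma_kf_k=\gamma r^0_k+q_k(f_k-r^0_k)$. The last term vanishes for $k<K$, and its sum over $k$ is $\Delta^0-f_\infty$. Hence

$$\bar\Delta\ge\Delta^0\varphi_K+\gamma\Big(\sum_kr^0_k\varphi_k-\mathbf E[\varphi(U);U\ge1]\Big). \tag{22}$$

*Step 2: The static queue length.* With $\varphi\equiv1$, (22) gives

$$\tfrac37\Delta^0\le\gamma(s_0-s). \tag{23}$$

Thus $s_0>s>0$. The static policy is therefore stable, with dropping rate $\Delta^0$ and a mean queue length $U^0$ given by (10). We claim that $\frac37U^0\le\bar U$.

Let $y=\gamma s_0U^0/\Delta^0$. If $y\le1$, then (23) gives

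$$\tfrac37U^0\le y(1-s/s_0)\le1-s\le\bar U.$$

If $y>1$, put $z=1-1/y$, $a=1-\lambda/y$ and $\Pi=\mathbf Ez^{V-1}$, and take $\varphi(u)=1-z^{u-1}$. Then $\varphi_k=1-\Pi a^{k-1}$, and the bracket in (22) equals

$$-s_0(1-\Pi)+\Pi\sum_kr^0_k(1-a^{k-1}).$$

For $k\le K$ we have $1-a^{k-1}\ge(k-1)(1-a)a^{K-1}$. By (10),

$$\sum_kr^0_k(1-a^{k-1})\ge a^{K-1}\,\frac{s_0}y\,\big(U^0-(1-s_0)\big).$$

Multiplying (22) by $U^0/\Delta^0$ now gives

$$\tfrac47U^0\ge U^0(1-\Pi a^{K-1})-y(1-\Pi)+\Pi a^{K-1}\big(U^0-(1-s_0)\big)\ge U^0-y(1-\Pi)-(1-s_0).$$

Bernoulli's inequality gives $y(1-\Pi)\le\mathbf E(V-1)=\bar U-(1-s)$. Since $s_0>s$, the claim follows.

*Step 3: Removing the randomized attempt.* It remains to find a convex combination of $\langle L,K\rangle$-policies with mean queue length at most $U^0\le\frac73\bar U$ and dropping rate at most $\frac43\Delta^0=\frac73\bar\Delta$.

If $\theta=1$, the static policy is $\langle\infty,K\rangle$ itself. If $\theta\gamma\le1/4$, use $\langle\infty,K-1\rangle$. Its dropping rate is $f_K\le\frac43\Delta^0$, and its mean queue length is at most $U^0$ by (10).

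Suppose then that $\theta<1$ and $\theta\gamma>1/4$. Consider the auxiliary system in which $q_k$ is replaced by $1$ for $k\ge K$, and let $\tilde w_j$ be its constants from Lemma 2. The static policy produces the same queue process in both systems. In the auxiliary one it discards packets at rate $(1-\theta)f_K>0$, so $s_0\tilde w_0\le1<s_0\sum_j\tilde w_j$. Choose $L\ge1$ and $\xi\in[0,1)$ with

$$s_0\Big(\sum_{j<L}\tilde w_j+\xi\tilde w_L\Big)=1,$$

and form the auxiliary mixture with $\omega_L=1-\xi$, $\omega_{L+1}=\xi$ and idle probability $s_0$.

By Lemma 2(ii) and (13), this mixture gives each value $Y=j<L$ at least as much mass as the static policy does, and gives no mass to $Y>L$. Its mean queue length is therefore at most $U^0$.

Its two components have the same state processes as $\langle L,K\rangle$ and $\langle L+1,K\rangle$ in the original system. Its attempt rates satisfy $r'_k\le f_k$, and $\sum_{k\le K}(f_k-r'_k)=(1-\theta)f_K$ because its idle probability is $s_0$. In the original system its dropping rate is thus

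$$f_{K+1}+\sum_{k\le K}q_k(f_k-r'_k)\le f_K(2-\gamma-\theta)\le2f_K\big(1-\sqrt{\theta\gamma}\big)=\frac{2\Delta^0}{1+\sqrt{\theta\gamma}}\le\frac43\Delta^0.\qquad∎$$

### G. Proof of Theorem 5

**Lemma 3** *If $T$ is bounded and $\rho>1$, then for every finite $L$ the policy $\langle L,\infty\rangle$ has*

$$\bar\Delta\ge\frac{2(1-\lambda)(\rho-1)}{\lambda\,\mathbf E[T(T-1)]}.$$

*Proof:* Suppose packet $i$ leaves $L-1-N_i$ packets behind, and let $\alpha$ be the arrival in its departure slot. The next packet starts at a queue length $U\ge L-1-N_i+\alpha$. Give this packet its own $T$, and its own Bernoulli sequence for the arrivals in the slots after which it stays. Write $B_j$ for the partial sums of that sequence. The packet leaves $\min\{U+B_{T-1},L\}-1$ packets behind, so

$$N_{i+1}\le(N_i+1-\alpha-B_{T-1})^+.$$

It is discarded whenever $T\ge2$ and $\alpha+B_{T-2}>N_i$.

Thus $N_i$ is dominated by a Lindley recursion whose steps are distributed as $1-B_T$. These steps are at most one and have negative mean. The stationary variable $N$ of the recursion is the maximum of the corresponding random walk [9]. So $\Pr(N\ge j)=z^j$, where $z\in(0,1)$ solves $z=\mathbf Ez^{B_T}$. The long-run fraction of discarded packets is therefore at least

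$$\Pr(B_{T-1}>N)=1-\mathbf Ez^{B_{T-1}}=1-\frac z{1-\lambda+\lambda z}\ge(1-\lambda)(1-z).$$

Finally,

$$z=\mathbf Ez^{B_T}\le1-\rho(1-z)+\tfrac12\lambda^2\,\mathbf E[T(T-1)]\,(1-z)^2,$$

so $1-z\ge2(\rho-1)/\big(\lambda^2\mathbf E[T(T-1)]\big)$. Multiplying the discarded fraction by $\lambda$ gives the result. ∎

*Proof of Theorem 5:* In both examples below, $\rho>1$ and the largest value of $T$ is an integer $t$. An $\langle L,K\rangle$-policy of finite cost is then of one of two kinds. If $K<t$, it discards packets at rate at least $\lambda\Pr(T=t)$. If $K\ge t$, then $L$ is finite and Lemma 3 applies. By Theorem 3, it suffices to compare these rates with $\Delta_{\min}$ and let $\delta\to\infty$.

*Non-decreasing probabilities.* Let $t\ge3$, with $q_k=0$ for $k<t$ and $q_t=1$. Take $\rho=1+1/t$ and $\lambda=\rho/t$. In (9), let $\theta_2=\dots=\theta_t$ and make the load equal to one. This gives $\Delta_{\min}\le(\rho-1)/(t-1)$.

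Lemma 3 gives the rate $2(1-\lambda)(\rho-1)/(\rho(t-1))$. This is less than $\lambda$, so it is a lower bound for both kinds of policy. Therefore

$$\liminf_{\delta\to\infty}\frac{J_{LK}}{J^*}\ge\frac{2(1-\lambda)}\rho,$$

and the right side tends to $2$ as $t\to\infty$. With Theorem 4(a), the supremum is exactly $2$.

*Arbitrary probabilities.* Let $t\ge4$ and $\varepsilon=t^{-2}$. Take $q_2=1-\varepsilon$, $q_t=1$, and $q_k=0$ for all other $k<t$. Choose

$$\lambda=\frac{1+\varepsilon/2}{2+\varepsilon(t-2)}\in\Big[\frac13,\frac12\Big].$$

Then $\rho=1+\varepsilon/2$ and $\mathbf E[T(T-1)]\le3$. Both kinds of policy discard packets at rate at least $\varepsilon/3$.

In (9), take $\theta_2=1$ and $\theta_3=\dots=\theta_t=1-1/(2\lambda(t-2))$. The load equals one, and we get $\Delta_{\min}\le\varepsilon/(2(t-2))$. Hence

$$\liminf_{\delta\to\infty}\frac{J_{LK}}{J^*}\ge\frac{2(t-2)}3,$$

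which is unbounded in $t$. ∎
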